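\documentclass[a4paper,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\begin{document}

\title{Least-Order Linear Causal Ideal Internal Dynamics Generators with Constant or Periodic Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A causal ideal internal dynamics (IID) generator is a stable filter whose output asymptotically solves an unstable equation $\dot\eta=A\eta+N\xi$. Quan and Cai built one with $n+m+1$ states, where $n$ and $m$ are the orders of the equation and of the exosystem, provided that $A$ and the exosystem matrix together form a cyclic matrix. We replace this assumption by a necessary and sufficient condition. In the nonresonant case we also obtain a rank formula for the least order of a linear time-invariant generator, for every $A$ and every symmetric stable pole region containing a real interval. We then allow infinitely many frequencies. For a nonresonant equation with an unstable controllable mode, a finite-dimensional linear generator exists if and only if the frequency set has finite completeness length $L$. If nonresonance persists under sampling with period $T$, the least order of a linear $T$-periodic generator is exactly $\nu+\lfloor cL/T\rfloor+1$. Here $\nu$ is the dimension of the controllable subspace, and $c$ is the largest geometric multiplicity of an unstable eigenvalue of $e^{AT}$ on it.
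\end{abstract}

\begin{IEEEkeywords}
Nonminimum-phase systems, ideal internal dynamics, least order, stable partial realization, periodic systems.
\end{IEEEkeywords}

\section{Introduction}

When the output of a nonminimum-phase plant follows a reference, its internal state obeys an unstable forced equation. A bounded solution of that equation, known as the ideal internal dynamics (IID) \cite{GH}, supplies the state reference around which the plant is then stabilized. In the linear case the equation is
\begin{equation}
\dot\eta=A\eta+N\xi,\qquad A\in\mathbb R^{n\times n},\quad N\in\mathbb R^{n\times l}. \label{plant}
\end{equation}
It often has to be solved online, at a cost that grows with the number of differential equations to be integrated. This leads to the following question.

\emph{Least-Order Causal IID Problem: Given $A$, $N$ and a class of forcing terms $\xi$, decide whether some stable filter $\xi\mapsto\hat\eta$ makes the residual}
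\[
y=\dot{\hat\eta}-A\hat\eta-N\xi
\]
\emph{tend to zero on the whole class, and find the least number of states of such a filter.}

Stable inversion \cite{DCP} and its preview version \cite{ZD} use future values of $\xi$. Causal methods use a model $\dot w=Sw$ of the forcing instead, as in regulator theory \cite{FW}. The dynamic generator of \cite{SS} needs $A^{-1}$. Quan and Cai \cite[Theorems 3 and 4]{QC} removed this need. They proved that a generator of order $n+\dim w+1$ exists if $\operatorname{diag}(S,A)$ is cyclic, which means that each eigenvalue has only one independent eigenvector. Their assumption excludes an equation as simple as $\dot\eta=\eta+\xi$ in $\mathbb R^2$, and they give no lower bound on the order.

A time-invariant generator is a functional observer for the exosystem. Such observers are related to partial realizations \cite{RB}. The least order of a partial realization is classical when stability is ignored \cite{Tether}, but minimal partial realizations can be unstable \cite{BL}. The closest result known to us is that of Fernando \cite[Theorem 10]{Fernando}, who computes by a recursion the minimum order of a functional observer with \emph{arbitrarily assignable} poles. A generator only needs poles in a given region, and this can make its order much smaller (see Example 2).

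For infinitely many frequencies, as in a periodic signal of unknown shape, exact designs for the related regulation problem use delay lines or other infinite-dimensional internal models \cite{Hara},\cite{Pau},\cite{APM}. We know of no earlier description of the frequency sets that admit a finite-dimensional IID generator, or of the order that they require.

This paper has two main results. Theorem 2 gives a necessary and sufficient condition for a time-invariant generator and, in the nonresonant case, an explicit formula for its least order. Under the assumptions of \cite{QC} this order is at most $n+\dim w-1$. Theorem 4 gives the exact least order of a $T$-periodic generator for an infinite frequency set, under a sampled nonresonance condition. The answer is governed by the Beurling--Malliavin density of the set. If that density is infinite and (\ref{plant}) has an unstable controllable mode, no finite-dimensional linear generator exists (Theorem 5). Both lower bounds on the order come from one dimension count, and both are attained by explicit constructions.

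\section{Problem Formulation and Preliminary Results}

\subsection{Problem Formulation}

We consider real linear systems
\begin{equation}
\dot x=F(t)x+G(t)\xi,\qquad \hat\eta=H(t)x,\qquad x\in\mathbb R^r, \label{gen}
\end{equation}
where $F,G$ are bounded and measurable on $\mathbb R$, and $H$ is bounded and Lipschitz. Let $\Phi$ be the transition matrix of $F$. The residual is, almost everywhere,
\begin{equation}
y=\Delta x+(HG-N)\xi,\qquad \Delta=\dot H+HF-AH. \label{res}
\end{equation}
We call (\ref{gen}) a \emph{generator of order $r$} for a class $\mathcal X$ if

i) $\|\Phi(t,s)\|\le K_0e^{-\alpha_0(t-s)}$ for $t\ge s$, with some $K_0,\alpha_0>0$;

ii) $y(t)\to0$ as $t\to\infty$ (outside a null set), for every $\xi\in\mathcal X$ and every $x(0)$.

By i), bounded forcing gives a bounded state. By i) and (\ref{res}), property ii) survives uniform limits of $\xi$ and the addition of terms that tend to zero. Two classes are studied.

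$-$ $\mathcal X_p$ consists of all $\xi:\mathbb R\to\mathbb R^l$ with $p(d/dt)\xi=0$. Here $p$ is a real monic polynomial of degree $m\ge1$ without roots in the open left half-plane.

$-$ $\mathcal X_\Omega$ is the uniform closure of the $\mathbb R^l$-valued trigonometric polynomials with frequencies in a set $\Omega=-\Omega\subset\mathbb R$. For $\Omega=(2\pi/T_0)\mathbb Z$ it consists of all continuous $T_0$-periodic signals.

In \cite{QC}, each component of $\xi$ is an output of $\dot w=Sw$ with its own initial value. Up to decaying terms, such signals lie in $\mathcal X_p$, where $p$ is the minimal polynomial of $S$ with its stable factors removed. Thus $m\le\dim w$.

Subspaces are complex unless stated otherwise, and real systems act on complex signals by linearity. We write $\sigma(\cdot)$ for the spectrum. Modes on the stability boundary count as unstable. For a pair $(A,B)$ put
\[
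\mathcal R_d(A,B)=\operatorname{Im}[\,B\ \ AB\ \cdots\ A^{d-1}B\,],\qquad \mathcal R_0(A,B)=\{0\}.
\]
The controllable subspace of (\ref{plant}) is $\mathcal R=\mathcal R_n(A,N)$, and $\nu=\dim\mathcal R$.

\subsection{Preliminary Results}

The first lemma is the form that the link between observers and partial realizations \cite{RB} takes here.

\textit{Lemma 1}. Let $F,G,H$ be constant, let $F$ be Hurwitz, and put $\Gamma=p(F)^{-1}G$. Then (\ref{gen}) is a generator for $\mathcal X_p$ if and only if some real matrix $B$ satisfies $p(A)B=N$ and
\begin{equation}
HF^k\Gamma=A^kB,\qquad k=0,\dots,m-1. \label{partial}
\end{equation}
In that case $y(t)=\Delta e^{Ft}x_0$ for a vector $x_0$ depending on $x(0)$ and $\xi$.

\textit{Proof. See Appendix A.}

The second lemma counts the states that a system must hide from its output in order to imitate $A$ without sharing its eigenvalues.

\textit{Lemma 2}. Let $F,A,H$ be complex matrices of compatible sizes, and let $\mathcal K_1\subset\dots\subset\mathcal K_M$ be subspaces. For each $d<M$, suppose that $F\mathcal K_d\subset\mathcal K_{d+1}$, that $HF=AH$ on $\mathcal K_d$, and that $\lambda_d\notin\sigma(F)$. Then
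\[
\dim\mathcal K_M\ge\dim H\mathcal K_M+\sum_{d=1}^{M-1}\dim\big(\ker(A-\lambda_dI)\cap H\mathcal K_d\big).
\]

\textit{Proof}. Put $\mathcal Z_d=\mathcal K_d\cap\ker H$. The space $\{x\in\mathcal K_d:(A-\lambda_dI)Hx=0\}$ has dimension
\[
\dim\mathcal Z_d+\dim\big(\ker(A-\lambda_dI)\cap H\mathcal K_d\big),
\]
and $F-\lambda_dI$ maps it injectively into $\mathcal Z_{d+1}$. Add the resulting inequalities and use $\dim\mathcal K_M=\dim H\mathcal K_M+\dim\mathcal Z_M$. $\square$

\section{A Time-Invariant IID Generator of Least Order}

Let $\mathcal D$ be a subset of the open left half-plane that is symmetric about the real axis and contains a real interval of positive length. The half-plane itself and the pole region used in \cite{QC} are examples. Define
\begin{align*}
g_d(A,B)&=\max_{\lambda\in\mathbb C\setminus\mathcal D}\dim\big(\ker(A-\lambda I)\cap\mathcal R_d(A,B)\big),\\
\rho_m(A,B)&=\dim\mathcal R_m(A,B)+\sum_{d=1}^{m-1}g_d(A,B).
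\end{align*}

The sequence in (\ref{partial}) depends only on the action of $A$ on $\mathcal R_{m-1}(A,B)$. We may therefore change $A$ elsewhere to move its eigenvalues into $\mathcal D$. The only obstacles are eigenvectors inside that subspace, and the numbers $g_d$ count them. Our construction appends one stable state at a time, and each new state lowers $\sum g_d$ by at least one. Lemma 2 shows that nothing is wasted.

\textit{Theorem 1}. For every real pair $(A,B)$ and every $m\ge1$, the least order of a real triple $(F,\Gamma,H)$ satisfying (\ref{partial}) and $\sigma(F)\subset\mathcal D$ is $\rho_m(A,B)$.

\textit{Proof. See Appendix B.}

Together with Lemma 1, this gives the first main result.

\textit{Theorem 2}. i) A time-invariant generator for $\mathcal X_p$ with $\sigma(F)\subset\mathcal D$ exists if and only if
\begin{equation}
\operatorname{Im}N\subset\operatorname{Im}p(A). \label{solv}
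\end{equation}
Its least order is then the minimum of $\rho_m(A,B)$ over the real solutions of $p(A)B=N$.

ii) If no root of $p$ is an eigenvalue of $A$, then (\ref{solv}) holds and the least order is
\begin{equation}
\operatorname{rank}[\,N\ \cdots\ A^{m-1}N\,]+\sum_{d=1}^{m-1}\ \max_{\lambda\notin\mathcal D}\ \dim\big(\ker(A-\lambda I)\cap\operatorname{Im}[\,N\ \cdots\ A^{d-1}N\,]\big). \label{order}
\end{equation}

\textit{Proof}. Part i) follows from Lemma 1 and Theorem 1, the generator being $(F,p(F)\Gamma,H)$. In part ii) the only solution is $B=p(A)^{-1}N$. The invertible matrix $p(A)$ maps $\mathcal R_d(A,B)$ onto $\mathcal R_d(A,N)$, and maps each eigenspace of $A$ onto itself. Hence $\rho_m(A,B)=\rho_m(A,N)$. $\square$

\textit{Remark 1}. The rank condition of \cite{QC} says that $S$ and $A$ have disjoint spectra \emph{and} that both are cyclic. It is thus stronger than disjointness of the spectra, with which it is identified in \cite[Remark 1]{QC}. Under that condition $g_d\le1$, so (\ref{order}) is at most $n+m-1$. For $l=1$ the space $\mathcal R_d(A,N)$ has dimension $\min(d,\nu)$ and contains no eigenvector when $d<\nu$. Then (\ref{order}) equals $m$, whatever $n$ is, as soon as one controllable eigenvalue lies outside $\mathcal D$.

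\textit{Remark 2}. Suppose that the roots of $p$ are simple and imaginary. Then (\ref{solv}) is necessary even for nonlinear or noncausal methods. If it fails, there are a root $j\omega$ and vectors $u,a$ with $u^*A=j\omega u^*$ and $u^*Na\ne0$. For $\xi=ae^{j\omega t}$, the condition $y\to0$ makes the derivative of $e^{-j\omega t}u^*\hat\eta$ tend to $u^*Na$. So $\hat\eta$ cannot be bounded for both the real and the imaginary part of $\xi$.

\textit{Remark 3}. As in \cite{QC}, our generators have no direct feedthrough. Allowing $\hat\eta=Hx+J\xi$ makes the matrix $M_{m-1}$ in Appendix A arbitrary, which removes the last equation in (\ref{partial}). Theorem 2 then holds with $\rho_{m-1}$ in place of $\rho_m$, where $\rho_0=0$.

\section{Periodic IID Generators for Infinitely Many Frequencies}

If there is an unstable controllable mode, (\ref{order}) tends to infinity with $m$. Constant gains therefore cannot handle infinitely many frequencies. For periodic gains, the role of $m$ is taken by the \emph{completeness length}
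\[
L=L(\Omega)=\sup\big\{\ell>0:\ \operatorname{span}\{e^{j\omega t}\}_{\omega\in\Omega}\text{ is dense in }\mathcal L_2[0,\ell]\big\},\qquad \sup\emptyset=0.
\]
For example, $L=T_0$ when $\Omega=(2\pi/T_0)\mathbb Z$, and $L=\infty$ when $\Omega$ has a finite accumulation point. In general $L$ is $2\pi$ times the Beurling--Malliavin density of $\Omega$ \cite{BM}. Our proofs use only the definition.

Fix a period $T>0$ and a number $\alpha\ge0$. A generator with $T$-periodic $F,G,H$ has \emph{margin} $\alpha$ if $\Phi(T,0)$ has spectral radius less than $e^{-\alpha T}$. Margin $0$ is plain stability. Put
\[
c=\max_{|z|\ge e^{-\alpha T}}\dim\big(\ker(e^{AT}-zI)\cap\mathcal R\big).
\]

The generator integrates (\ref{plant}) forward and repeatedly measures its own drift. It does so by integrating $\hat\eta$ against a function $\phi$ that annihilates all the frequencies in $\Omega$. One measurement occupies one scalar state for a time slightly longer than $L$, and stability takes $c$ measurements per period. This accounts for about $cL/T$ extra states. The function $\phi$ is a modulating function in the sense of Shinbrot \cite{Shinbrot}. Corrections that vanish on an unknown periodic orbit are familiar from difference control \cite{BDG} and from act-and-wait delayed feedback \cite{CHT}.

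To define the generator, assume $L<\infty$, $c\ge1$ and $\sigma(A)\cap j\Omega=\emptyset$. Restrict (\ref{plant}) to its controllable subspace, so that $n=\nu$. Set
\[
h=T/c,\qquad k=\lfloor cL/T\rfloor+1,
\]
and choose $\tau\in(0,h)$ with $kh-\tau>L$. Write $\hat\phi(s)=\int\phi(t)e^{st}dt$. The ingredients are as follows.

$-$ A real $\phi\in C_c^\infty(-kh,-\tau)$ such that $\hat\phi=0$ on $j\Omega$ and $\hat\phi(A)$ is invertible. It is constructed in Appendix C. Put $C(t)=\phi(t)\hat\phi(A)^{-1}$ and
\[
W(t)=\int_{-\infty}^tC(s)e^{A(s-t)}ds\quad(t\le-\tau),\qquad W(t)=0\quad(t>-\tau).
\]

$-$ A nonnegative $\beta\in C_c^\infty(-\tau,0)$ with integral one, and a gain $\kappa>0$.

$-$ Vectors $u_i,b_i\in\mathbb R^n$, $i\in\mathbb Z$, of period $c$ in $i$.

$-$ The standard basis $f_0,\dots,f_{k-1}$ of $\mathbb R^k$, extended by $f_{i+k}=(-1)^{k-1}f_i$. The map $f_i\mapsto f_{i+1}$ is orthogonal with determinant one, so it equals $e^{Rh}$ for a real skew-symmetric $R$.

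The generator has state $(\hat\eta,v)\in\mathbb R^n\times\mathbb R^k$ and is given by
\begin{subequations}\label{per}
\begin{align}
\dot{\hat\eta}&=A\hat\eta+N\xi+y, \label{pera}\\
y&=-\kappa\sum_i\beta(t-ih)e^{A(t-ih)}b_if_i^{\top}v,\\
\dot v&=\sum_if_i\Big\{u_i^{\top}\big[C(t-ih)\hat\eta+W(t-ih)y\big]-\kappa\beta(t-ih)f_i^{\top}v\Big\}. \label{perc}
\end{align}
\end{subequations}

\textit{Theorem 3}. Suppose that $L<\infty$, $c\ge1$ and $\sigma(A)\cap j\Omega=\emptyset$. Then $u_i,b_i,\kappa$ can be chosen so that (\ref{per}), in the coordinates $(\hat\eta,e^{-Rt}v)$, is a generator for $\mathcal X_\Omega$ with smooth $T$-periodic coefficients and margin $\alpha$.

\textit{Proof. See Appendix C.}

The second main result says that no other periodic linear structure has fewer states.

\textit{Theorem 4}. Suppose that i) $\Omega$ is infinite; ii) $c\ge1$; iii) $e^{j\omega T}\notin\sigma(e^{AT})$ for all $\omega\in\Omega$. Then a $T$-periodic generator for $\mathcal X_\Omega$ with margin $\alpha$ exists if and only if $L<\infty$, and its least order is
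\begin{equation}
\nu+\Big\lfloor\frac{cL}{T}\Big\rfloor+1. \label{order2}
\end{equation}

\textit{Proof. See Appendix D.}

Condition iii) holds for all $T$ and $\Omega$ when $A$ has no eigenvalue on the imaginary axis. The obstruction $L=\infty$ remains when periodicity is dropped.

\textit{Theorem 5}. Suppose that $\sigma(A)\cap j\Omega=\emptyset$ and that $e^{At}N$ does not tend to zero as $t\to\infty$. Then a generator (\ref{gen}) for $\mathcal X_\Omega$, periodic or not, exists if and only if $L<\infty$.

\textit{Proof. See Appendix E.}

\textit{Remark 4}. Like the design in \cite{QC}, system (\ref{per}) can be run with a perturbed matrix in (\ref{pera}) and unchanged gains. Let $(A,N)$ be controllable, let $\Omega=(2\pi/T_0)\mathbb Z$, and let $A(t)$ be continuous, $T_0$-periodic and uniformly close enough to $A$. Exponential stability persists. Since $1\notin\sigma(e^{AT_0})$, the perturbed equation has a $T_0$-periodic solution, and every translate of $\phi$ annihilates it. The last step of Appendix C then gives $y\to0$ exactly, however fast $A(t)$ varies.

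\section{Examples}

All the values below are computed by hand. In Example 2 the roots of $p$ are imaginary.

\textit{Example 1}. The first example of \cite{QC} has $A=0$, $N=1$ and $p=s^2+1$. Formula (\ref{order}) gives $2$. A generator of this order, with poles in the region used there, has transfer function
\[
\mathcal T(s)=\frac{5(1-s)}{(s+2)(s+3)},\qquad s\mathcal T(s)-1=-\frac{6(s^2+1)}{(s+2)(s+3)}.
\]
Its norms are $\|\mathcal T\|_\infty=5/(\sqrt3+\sqrt8)\approx1.10$ and $\|\mathcal T\|_2=\sqrt{35/12}\approx1.71$. The values reported in \cite{QC} for a design of order $4$ are $1.75$ and $2.61$.

\textit{Example 2}. For $A=N=I_n$ the least order is $nm$. So for general $A$ no time-invariant design can keep the order $n+m+1$.

For $A=\operatorname{diag}(1,-I_{n-1})$, $N=I_n$ and $n\ge2$, the least order is $n+m-1$ if $-1\in\mathcal D$, and $n+(n-1)(m-1)$ otherwise. Stability can thus cost far fewer states than free pole assignment.

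The maximizing eigenvalue in (\ref{order}) can depend on $d$. Let
\[
A=\operatorname{diag}(1,J,J),\quad N=\operatorname{diag}(1,b,b),\quad J=\begin{bmatrix}2&1\\0&2\end{bmatrix},\quad b=\begin{bmatrix}0\\1\end{bmatrix}.
\]
Then $g_1=1$ is attained at $\lambda=1$, while $g_d=2$ for $d\ge2$ is attained at $\lambda=2$. For $m\ge2$ the least order is $2m+2$, whereas treating the three blocks separately takes $3m$ states.

\textit{Example 3}. Let $\dot\eta=\eta+\xi$, where $\xi$ is any continuous scalar signal of period one. By (\ref{order2}), the least order with period $T$ is $2+\lfloor1/T\rfloor$. For $T=3$ take $\tau=1$, $u_i=b_i=1$ and $\phi(t)=\beta(t+1)-\beta(t+2)$. Then (\ref{per}) reads
\[
\dot{\hat\eta}=\hat\eta+\xi-\kappa\beta(t)e^tv,\qquad \dot v=\frac{\phi(t)}{\hat\phi(1)}\hat\eta-\kappa\beta(t)v
\]
on $[-3,0]$, with the coefficients repeated periodically. By (\ref{rec}) below, the Floquet multipliers are the roots of $z^2-e^{-\kappa}(e^3+1)z+e^{3-\kappa}$. They lie in the open unit disc for every $\kappa>3$.

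\section{Conclusions}

The cyclicity assumption of \cite{QC} has been replaced by the exact solvability condition (\ref{solv}). Under the stated nonresonance and instability conditions, the least order of a linear causal IID generator is (\ref{order}) for constant gains and a finite exosystem, and (\ref{order2}) for periodic gains and infinitely many frequencies. These results concern the number of states. They do not bound the gains, and the best noise attenuation at a given order is not determined here.

\section{Appendix}

\subsection{Proof of Lemma 1}

Write $p(s)=\sum_{i=0}^ma_is^i$. For $\xi\in\mathcal X_p$ and $0\le k<m$, put $z_k=\sum_{i=k+1}^ma_i\xi^{(i-k-1)}$. With $z_{-1}=0$ we have
\[
z_{m-1}=\xi,\qquad \dot z_k=z_{k-1}-a_k\xi .
\]
The values $z_0(0),\dots,z_{m-1}(0)$ can be prescribed freely. For any matrices $Z,M_0,\dots,M_{m-1}$ of compatible sizes, the function $\zeta=-\sum_kM_kz_k$ satisfies
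\begin{equation}
\dot\zeta-Z\zeta=\sum_{k=0}^{m-2}(ZM_k-M_{k+1})z_k+\Big(ZM_{m-1}+\sum_{k=0}^{m-1}a_kM_k\Big)z_{m-1}. \label{id}
\end{equation}
Taking $Z=F$ and $M_k=F^k\Gamma$ shows that $x_\xi=-\sum_kF^k\Gamma z_k$ solves $\dot x=Fx+G\xi$. Every other solution is $x_\xi+e^{Ft}x_0$.

The residual of $x_\xi$ is annihilated by $p(d/dt)$. As $p$ has no stable root, this residual tends to zero only if it vanishes identically. Apply (\ref{id}) with $Z=A$ and $M_k=HF^k\Gamma$. The residual vanishes for all $\xi$ exactly when
\[
M_{k+1}=AM_k\quad(k\le m-2),\qquad AM_{m-1}+\sum_{k<m}a_kM_k=N.
\]
With $B=M_0$, these equations are (\ref{partial}) and $p(A)B=N$. The formula for $y$ follows from (\ref{res}). $\square$

\subsection{Proof of Theorem 1}

We omit the argument $(A,B)$ from $\mathcal R_d$, $g_d$ and $\rho_m$.

\textit{Lower bound}. Given a triple, put $\mathcal K_d=\mathcal R_d(F,\Gamma)$. By (\ref{partial}), $H\mathcal K_d=\mathcal R_d$ for $d\le m$, and $HF=AH$ on $\mathcal K_{m-1}$. Choose $\lambda_d\notin\mathcal D$ attaining $g_d$. Lemma 2 gives $r\ge\dim\mathcal K_m\ge\rho_m$.

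\textit{Construction}. We use induction on $\gamma=\sum_{d<m}g_d$, for pairs of all dimensions at once.

Let $\gamma=0$. On the real vectors of $\mathcal R_m$, choose a linear operator $F_0$ that agrees with $A$ on $\mathcal R_{m-1}$, and a linear map $C_0$ with kernel $\mathcal R_{m-1}$. An unobservable eigenvector of $(C_0,F_0)$ is an eigenvector of $A$ in $\mathcal R_{m-1}$, so its eigenvalue lies in $\mathcal D$. Place the observable eigenvalues at real points of $\mathcal D$. This gives a real $F=F_0+KC_0$ with $\sigma(F)\subset\mathcal D$, and $F$ still agrees with $A$ on $\mathcal R_{m-1}$. Take $\Gamma=B$, and let $H$ be the inclusion of $\mathcal R_m$. Then (\ref{partial}) holds with order $\dim\mathcal R_m=\rho_m$.

Let $\gamma>0$, and let $d_0$ be the first index with $g_{d_0}>0$. Choose a real $\mu\in\mathcal D\setminus\sigma(A)$ and put $\mathcal S=(A-\mu I)\mathcal R_{d_0-1}$. For each $\lambda\notin\mathcal D$ that has an eigenvector in $\mathcal R_{d_0}$, choose one such eigenvector $v_\lambda$. Then $v_\lambda\notin\mathcal S$. Otherwise
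\[
(\lambda-\mu)^{-1}v_\lambda=(A-\mu I)^{-1}v_\lambda\in\mathcal R_{d_0-1},
\]
contrary to the choice of $d_0$.

The space $\mathcal S$ has a real basis. Hence, among the real rows $w$ with $w\mathcal S=0$, those with $wv_\lambda=0$ form a proper subspace. There are finitely many $\lambda$, so we can choose such a $w$ with $wv_\lambda\ne0$ for all of them. Define
\[
\tilde A=\begin{bmatrix}A&0\\0&\mu\end{bmatrix},\qquad \tilde B=\begin{bmatrix}B\\wB\end{bmatrix},
\]
and mark the objects belonging to this pair by a tilde.

Deleting the last coordinate maps $\tilde{\mathcal R}_d$ onto $\mathcal R_d$. Thus $\dim\tilde{\mathcal R}_m\le\dim\mathcal R_m+1$. The eigenvectors of $\tilde A$ for $\lambda\notin\mathcal D$ are the vectors $(v,0)$ with $Av=\lambda v$, so $\tilde g_d\le g_d$ for every $d$. Moreover, $w\mathcal S=0$ gives $wA^kB=\mu^kwB$ for $k<d_0$. Therefore
\[
\tilde{\mathcal R}_{d_0}=\{(v,wv):v\in\mathcal R_{d_0}\}.
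\]
A vector $(v,0)$ in this space must satisfy $wv=0$. By the choice of $w$, this lowers by one the dimension of every nonzero intersection in the definition of $g_{d_0}$. So $\tilde g_{d_0}=g_{d_0}-1$.

It follows that $\tilde\gamma<\gamma$ and $\tilde\rho_m\le\rho_m$. The induction hypothesis gives a triple of order $\tilde\rho_m$ for $(\tilde A,\tilde B)$. Deleting its last output gives a triple for $(A,B)$. $\square$

\subsection{Proof of Theorem 3}

\textit{The function $\phi$}. Choose $\ell\in(L,kh-\tau)$. Some nonzero function in $\mathcal L_2[0,\ell]$ is orthogonal to all $e^{j\omega t}$, $\omega\in\Omega$. It may be taken real because $\Omega=-\Omega$. Mollifying and translating it gives a nonzero real $\phi\in C_c^\infty(-kh,-\tau)$ with $\hat\phi=0$ on $j\Omega$.

If $\hat\phi(\lambda)=0$, the function $-\int_{-\infty}^te^{\lambda(s-t)}\phi(s)ds$ also lies in $C_c^\infty(-kh,-\tau)$ and has transform $\hat\phi(s)/(s-\lambda)$. In this way divide out all zeros of $\hat\phi$ in $\sigma(A)$, with their multiplicities. The divisor is a real polynomial without roots in $j\Omega$, so the resulting function has all the required properties. In particular $W(-\tau)=e^{A\tau}$, and $\dot W=C-WA$ for $t<-\tau$.

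\textit{The vectors $u_i,b_i$}. The eigenspaces of $e^{AT}$ for $|z|\ge e^{-\alpha T}$ have dimension at most $c$. A generic $U\in\mathbb R^{c\times n}$ is injective on each of them, so these eigenvalues are observable through $U$. As $e^{AT}$ is invertible, there is $K\in\mathbb R^{n\times c}$ such that $e^{AT}(I-KU)$ has spectral radius less than $e^{-\alpha T}$.

Let $K_i$ and $U_i$ be the columns of $K$ and the rows of $U$, and put $\Psi_i=I-\sum_{i'>i}K_{i'}U_{i'}$ for $0\le i\le c$. Each $\det\Psi_i$ is a nonzero polynomial in $K$. After a small change of $K$, all $\Psi_i$ are therefore invertible. Set
\[
u_i^{\top}=U_ie^{-Aih},\qquad b_i=e^{Aih}\Psi_i^{-1}K_i,\qquad i=1,\dots,c.
\]
Then $(I-b_iu_i^{\top})e^{Ah}=e^{Aih}\Psi_i^{-1}\Psi_{i-1}e^{-A(i-1)h}$, and the product telescopes:
\begin{equation}
(I-b_cu_c^{\top})e^{Ah}\cdots(I-b_1u_1^{\top})e^{Ah}=e^{AT}(I-KU). \label{prod}
\end{equation}

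\textit{Smoothness and periodicity}. The coefficient of $v$ in $y$ vanishes near each time $ih-\tau$, so the jump of $W$ does not affect smoothness. A time shift by $T=ch$ changes the coefficients of (\ref{per}) only by replacing $f_i$ with $f_{i+c}=e^{RT}f_i$. Hence they are $T$-periodic in the coordinates $(\hat\eta,e^{-Rt}v)$. This change of coordinates preserves norms.

\textit{Stability}. Let $\xi=0$. The $i$th term of (\ref{perc}) is supported inside $J_i=[(i-k)h,ih]$, and any $k$ consecutive vectors $f_i$ are orthonormal. So on $J_i$ the scalar $v_i=f_i^{\top}v$ is driven by the $i$th term alone. Put
\[
\eta_i=\hat\eta(ih),\qquad \varepsilon_i=v_i(ih-\tau),\qquad \theta=e^{-\kappa}.
\]
We use three facts.

$-$ On $[(i-k)h,ih-\tau]$ we have $\dot v_i=\frac{d}{dt}\big(u_i^{\top}W(t-ih)\hat\eta\big)$.

$-$ On $[(i-1)h,ih-\tau]$ we have $y=0$, so $e^{A\tau}\hat\eta(ih-\tau)=e^{Ah}\eta_{i-1}$.

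$-$ On $[ih-\tau,ih]$ we have $\dot v_i=-\kappa\beta(t-ih)v_i$ and $\frac{d}{dt}\big(e^{-A(t-ih)}\hat\eta\big)=b_i\dot v_i$. In particular $v_i(ih)=\theta\varepsilon_i$.

Since $v_i=(-1)^{k-1}v_{i-k}$, these facts give
\begin{equation}
\varepsilon_i=u_i^{\top}e^{Ah}\eta_{i-1}+(-1)^{k-1}\theta\varepsilon_{i-k},\qquad
\eta_i=e^{Ah}\eta_{i-1}-(1-\theta)b_i\varepsilon_i. \label{rec}
\end{equation}
This is a linear recursion of period $c$ for $(\eta_i,\varepsilon_i,\dots,\varepsilon_{i-k+1})$, and it depends continuously on $\theta$. At $\theta=0$ its period map is block triangular. One diagonal block is (\ref{prod}) and the other is nilpotent. So for large $\kappa$ there is $\alpha'>\alpha$ such that $\eta_i$ and $\varepsilon_i$ are $O(e^{-\alpha'ih})$.

On $[(i-1)h,ih]$ both $y$ and $\hat\eta$ are $O(\|\eta_{i-1}\|+|\varepsilon_i|)$. Integrating the equation for $v_i$ over $J_i$, from its initial value $\pm\theta\varepsilon_{i-k}$, bounds $v$ as well. Thus all unforced solutions are $O(e^{-\alpha't})$. By Floquet theory the system is uniformly exponentially stable with margin $\alpha$.

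\textit{Convergence of the residual}. For a trigonometric polynomial $\xi=\sum a_\omega e^{j\omega t}$ with frequencies in $\Omega$, the function
\begin{equation}
\eta_\xi(t)=\sum(j\omega I-A)^{-1}Na_\omega e^{j\omega t} \label{iid}
\end{equation}
solves (\ref{plant}). Define $v$ by $f_i^{\top}v(t)=\int_{(i-k)h}^tu_i^{\top}C(s-ih)\eta_\xi(s)ds$ for $t\in J_i$. This integral is zero on $[ih-\tau,ih]$, because $\hat\phi=0$ on $j\Omega$. Hence $v$ is continuous, and $(\eta_\xi,v)$ solves (\ref{per}) with $y=0$. By stability every solution has $y\to0$. This extends to $\mathcal X_\Omega$ by uniform approximation. $\square$

\subsection{Proof of Theorem 4}

Condition iii) implies $\sigma(A)\cap j\Omega=\emptyset$. So if $L<\infty$, Theorem 3 gives a generator of order (\ref{order2}). Conversely, take any $T$-periodic generator of order $r$ with margin $\alpha$. It suffices to show that
\begin{equation}
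T(r-\nu)>cL. \label{goal}
\end{equation}
Fix $z$ attaining the maximum in the definition of $c$. Then $z\notin\sigma(\Phi(T,0))$.

\textit{Steady states}. Let $\mathcal P$ be the space of $\mathbb C^l$-valued trigonometric polynomials with frequencies in $\Omega$. For $\xi\in\mathcal P$ put
\begin{equation}
x_\xi(t)=\int_{-\infty}^t\Phi(t,s)G(s)\xi(s)ds. \label{ss}
\end{equation}
If $\xi=ae^{j\omega t}$, then $x_\xi(t+T)=e^{j\omega T}x_\xi(t)$. The residual has periodic norm and tends to zero, so it is zero almost everywhere. With $\eta_\xi$ as in (\ref{iid}), it follows that $Hx_\xi-\eta_\xi=e^{At}v$, where $e^{AT}v=e^{j\omega T}v$. By iii), $v=0$. Thus
\begin{equation}
H(t)x_\xi(t)=\eta_\xi(t),\qquad \xi\in\mathcal P,\ t\in\mathbb R. \label{exact}
\end{equation}

For each $t$ the vectors $\eta_\xi(t)$ span $\mathcal R$. Indeed, they lie in $\mathcal R$, and a rational function $u^*(sI-A)^{-1}N$ that vanishes on the infinite set $j\Omega$ is zero. Hence $\operatorname{Im}H(t)\supset\mathcal R$ and $r\ge\nu$.

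Let $\delta$ be the measure of $\{t\in[0,T]:\Delta(t)\ne0\}$. We have $\delta>0$. Otherwise $H(0)\Phi(T,0)=e^{AT}H(0)$. Every eigenvalue of $e^{AT}$ on $\operatorname{Im}H(0)$, including $z$, would then be an eigenvalue of $\Phi(T,0)$.

\textit{The case $L=0$}. Suppose $r=\nu$. Then $H(t)$ is a bijection onto $\mathcal R$, with inverse $H^+(t)$. By (\ref{res}) and (\ref{exact}), for almost every $t$ the rational function
\[
\Delta(t)H^+(t)(sI-A)^{-1}N+H(t)G(t)-N
\]
vanishes at infinitely many points, and hence identically. So $\Delta(t)H^+(t)\mathcal R=0$, which means $\Delta(t)=0$. This contradicts $\delta>0$ and proves (\ref{goal}). From now on let $0<L\le\infty$.

\textit{States compatible with vanishing input}. For $\ell>0$ let $\mathcal G(t,\ell)$ be the closure of
\[
\big\{\big(x_\xi(t),\ \xi(t+\cdot)|_{[0,\ell]}\big):\xi\in\mathcal P\big\}
\]
in $\mathbb C^r\times\mathcal L_2([0,\ell],\mathbb C^l)$. Put $\mathcal V(t,\ell)=\{v:(v,0)\in\mathcal G(t,\ell)\}$. These subspaces are $T$-periodic in $t$ and nonincreasing in $\ell$. Apply variation of constants to $x_\xi$ and to $\eta_\xi$, use (\ref{exact}), and pass to the limit. This gives
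\begin{align}
\Phi(t+s,t)\mathcal V(t,\ell)&\subset\mathcal V(t+s,\ell-s), &&0\le s<\ell, \label{V1}\\
H(t+s)\Phi(t+s,t)v&=e^{As}H(t)v, &&0\le s\le\ell,\ v\in\mathcal V(t,\ell). \label{V2}
\end{align}
We claim that
\begin{equation}
H(t)\mathcal V(t,\ell)=\mathcal R\qquad\text{for }\ell<L. \label{V3}
\end{equation}
The inclusion $\subset$ follows from (\ref{exact}). For the converse, let $u^*H(t)\mathcal V(t,\ell)=0$. The space $\mathcal V(t,\ell)$ is the orthogonal complement in $\mathbb C^r$ of the projection of $\mathcal G(t,\ell)^\perp$ onto its first component. So $H(t)^*u$ belongs to that projection. This means that some row function $g\in\mathcal L_2[0,\ell]$ satisfies
\[
u^*(j\omega I-A)^{-1}N=\hat g(j\omega),\qquad\omega\in\Omega.
\]
Take a nonzero $\psi\in C_c^\infty(0,\epsilon)$ with $\ell+\epsilon<L$. The function
\[
\hat\psi(s)\big[\det(sI-A)\hat g(s)-u^*\operatorname{adj}(sI-A)N\big]
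\]
is the transform of a smooth function supported in $[0,\ell+\epsilon]$, and it vanishes on $j\Omega$. By completeness it is zero. Thus the strictly proper rational function $u^*(sI-A)^{-1}N$ equals the entire function $\hat g$, and so it is zero. Hence $u^*\mathcal R=0$, which proves (\ref{V3}).

\textit{Counting over all phases}. We apply Lemma 2 to the cyclic reformulation \cite{BC} of the sampled system. Let $q,M$ be positive integers such that $h=T/q$ satisfies $Mh<L$. Consider $q$-tuples indexed by $i$ modulo $q$. Let $\mathbf F$ send component $i$ to component $i+1$ by $\Phi((i+1)h,ih)$, let $\mathbf A$ do so by $e^{Ah}$, and let $\mathbf H=\operatorname{diag}(H(ih))$. Put
\[
\mathcal K_d=\bigoplus_{i=0}^{q-1}\mathcal V\big(ih,(M+1-d)h\big),\qquad d=1,\dots,M.
\]
By (\ref{V1}) and (\ref{V2}), these spaces satisfy the hypotheses of Lemma 2. By (\ref{V3}), $\mathbf H\mathcal K_d=\mathcal R^q$.

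Choose $\lambda$ with $\lambda^q=z$. The matrix $\mathbf F^q$ is block diagonal with blocks similar to $\Phi(T,0)$, so $\lambda\notin\sigma(\mathbf F)$. The map $v\mapsto(\lambda^{-i}e^{Aih}v)_i$ embeds $\ker(e^{AT}-zI)\cap\mathcal R$ in $\ker(\mathbf A-\lambda I)\cap\mathcal R^q$. Lemma 2 therefore yields
\[
\sum_{i=0}^{q-1}\dim\mathcal V(ih,h)\ge q\nu+(M-1)c.
\]
If $\mathcal V(ih,h)=\mathbb C^r$, differentiating (\ref{V2}) shows that $\Delta=0$ almost everywhere on $[ih,(i+1)h]$. So at least $\delta/h$ of the spaces in the sum are proper, and the sum is at most $qr-\delta/h$. Multiplying by $h$, we obtain
\[
T(r-\nu)\ge c(M-1)h+\delta.
\]
Let $q\to\infty$ and $Mh\to L$. Then $T(r-\nu)\ge cL+\delta$. So $L$ is finite and (\ref{goal}) holds. $\square$

\subsection{Proof of Theorem 5}

If $L<\infty$, apply Theorem 3 with $\alpha=0$. The assumption on $e^{At}N$ gives $c\ge1$.

Now let $L=\infty$ and suppose that a generator of order $r$ exists. By the Arzel\`a--Ascoli and Banach--Alaoglu theorems, there are times $t_i\to\infty$ such that $\Phi(\cdot+t_i,\cdot+t_i)$ and $H(\cdot+t_i)$ converge locally uniformly, and $G(\cdot+t_i)$ converges weak-$*$ in $\mathcal L_\infty$. Denote the limits by bars. The limit $\bar\Phi$ keeps the composition rule and the exponential bound.

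Define $\mathcal P$ and $x_\xi$ as in (\ref{ss}), and define $\bar x_\xi$ in the same way from $\bar\Phi,\bar G$. For $\xi=ae^{j\omega t}$ we have $e^{-j\omega t_i}x_\xi(t+t_i)\to\bar x_\xi(t)$. Since $y\to0$, variation of constants on $[t_i,t_i+t]$ gives in the limit
\[
\bar H(t)\bar x_\xi(t)=e^{At}\bar H(0)\bar x_\xi(0)+\int_0^te^{A(t-s)}N\xi(s)ds.
\]
By linearity this holds for all $\xi\in\mathcal P$. For $t>0$ put
\[
E_t(s)=\bar H(t)\bar\Phi(t,s)\bar G(s)-e^{A(t-s)}N\quad(0\le s\le t),
\]
and $E_t(s)=0$ elsewhere. The last identity becomes
\[
\int E_t(s)\xi(s)ds=\big[e^{At}\bar H(0)-\bar H(t)\bar\Phi(t,0)\big]\bar x_\xi(0).
\]
As functionals on $\mathcal P$, the rows of all the $E_t$ thus span a space of dimension at most $r$. Because $L=\infty$, a compactly supported $\mathcal L_2$ function is determined by its action on $\mathcal P$. So the rows span a finite-dimensional space of functions, and they all vanish almost everywhere beyond one time $s_0\ge0$.

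For $t>s_0+1$ it follows that
\[
\int_{s_0}^{s_0+1}\|e^{A(t-s)}N\|ds=\int_{s_0}^{s_0+1}\|\bar H(t)\bar\Phi(t,s)\bar G(s)\|ds,
\]
and the right side tends to zero as $t\to\infty$. The left side is at least $e^{-\|A\|}\|e^{A(t-s_0)}N\|$. Hence $e^{At}N\to0$, a contradiction. $\square$

\end{document}
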